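# Online Knapsack with Removal and Recourse: The Optimal Loss Is Asymptotically 3/(2r) When the First Items Are Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online unweighted knapsack problem with removal and recourse, packed items may be discarded at will, and discarded items may be brought back $r$ times in total. No deterministic algorithm has a competitive ratio above $\frac{r+1}{r+2}$, and this value is known to be attained for $r\in\{1,2,3\}$. We show that it is not attained for any $r\ge7$. On arbitrary instances, the best deterministic ratio lies between $1-(1.9+o(1))/r$ and $1-(1.5-o(1))/r$. We determine the leading constant when the items have size at most $u$ until the knapsack first overflows and are arbitrary afterwards. If $u\to0$ and $u\ge\sqrt{3/r}$, the best ratio is then $1-(3/2+o(1))/r$. Our algorithm does not need to know $u$. Its analysis rests on a density inequality for subset sums.

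## 1 Introduction

In the online unweighted knapsack problem, items with sizes in $(0,1]$ are released one per round. An algorithm holds a set $S$ of items whose total size $v(S)$ is at most $1$, and the input may stop after any round. Its competitive ratio (CR) is the worst-case ratio of $v(S)$ to the optimum, so a CR lies in $[0,1]$. All algorithms in this article are deterministic.

Irrevocable decisions allow no positive CR [11]. If packed items can be *removed*, the best CR is $\frac{\sqrt5-1}{2}$, as shown by Iwama and Taketomi [9]. Two ways of going further have been studied.

The first is *recourse*. Rejected and removed items stay in a buffer, and a recourse operation moves one of them into the knapsack. Böckenhauer *et al.* [2] proved that $r$ operations in total cannot give a CR above $\frac{r+1}{r+2}$, and they matched this bound for $r\in\{1,2,3\}$. For larger $r$ they give an algorithm, but no matching guarantee.

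The second is an upper bound $u$ on the item sizes, studied by Gourvès and Pagourtzis [7]. Fotakis *et al.* [5] combine the two. For example, they obtain the CR $\frac{k+1}{k+2}$ with $\lfloor k/2\rfloor$ operations when $u\le1/k$ and $k\ge3$. They ask for the best CR under other combinations of the parameters. They also design *adaptive* algorithms, which do not know $u$ and must expect that small items will be followed by larger ones.

### 1.1 Contribution

We study how fast the best CR tends to $1$ as $r$ grows. Our parameter comes from the adaptive setting of [5], where a size bound that has held so far may fail later.

The *first overflow* is the first round in which the total size of the released items exceeds $1$. An instance is *initially $u$-bounded* if all items up to and including that round have size at most $u$. Later items are unrestricted. Let $\rho_r(u)$ be the supremum of the CRs achievable on such instances with removal and $r$ recourse operations. Thus $\rho_r(1)$ is the best CR on arbitrary instances.

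We prove the following.

- For every $r\ge7$, we have $\rho_r(1)\le\frac r{r+1}<\frac{r+1}{r+2}$ (Theorem 3). The formula that holds for $r\in\{1,2,3\}$ therefore does not persist.
- For $\sqrt{3/r}\le u\le1$, Theorems 1 and 2 give
$$\frac32-O(r^{-1/2})\ \le\ r\,\bigl(1-\rho_r(u)\bigr)\ \le\ \frac32+\min\{0.4,\,3\sqrt u\}+O(r^{-1/2}).\tag{1}$$

So the leading constant tends to exactly $3/2$ as $u\to0$. For arbitrary instances we do not determine it, and (1) places it in $[1.5,\,1.9]$.

The constant $3/2$ has two sources. To stay within $\varepsilon$ of the optimum, an algorithm can be made to unload and reload the same items, at a total cost of about $1/(2\varepsilon)$. It can then still be made to pay about $1/\varepsilon$ for a last solution of very small items. The main work is to show that such costs do not add up over the different scales of item sizes.

### 1.2 Additional Related Work

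Other models keep undecided items in a buffer of bounded size [8], or charge for reserving and removing them [3,4]. Berndt *et al.* [1] bound the size of the repacked items relative to the size of the arriving ones, whereas our budget does not grow with the input. For randomization and predictions under removal, see [6].

Several ideas used below have earlier sources. The treatment of negligible items is standard [9]. Keeping the smallest items, and trading one item for several smaller ones of which the newest is free, both appear in [5]. Lemma 2 is modelled on Schnirelmann density arguments for sumsets (see Mann [10]). Lemma 3 is an approximate version of Sissokho's bound on minimal zero-sum sequences [12]. We prove everything that we use.

## 2 A Lower Bound on the Best Competitive Ratio

Let $\xi(u)=\min\{0.4,3\sqrt u\}$.

**Theorem 1.** *For every $r\ge1$ there is an algorithm with at most $r$ recourse operations which, for every $u\in(0,1]$ and without knowing $u$, has CR at least $1-\frac{3/2+\xi(u)}{r}-O(r^{-3/2})$ on initially $u$-bounded instances.*

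The algorithm computes optimal solutions, and we make no claim about its running time.

Until Section 2.6 we assume that $u$ is known. We fix a sufficiently large integer $N$, put $\varepsilon=1/N$, and assume
$$r\ge\bigl(\tfrac32+\xi(u)\bigr)N+C\sqrt N.\tag{2}$$
Here $C$ is a sufficiently large absolute constant, and the constants hidden in $O(\sqrt N)$ do not depend on it. We aim at the CR $1-\frac1{N-1}$.

We identify an item with its size. A set $T$ is *feasible* if $v(T)\le1$, and its *gap* is then $1-v(T)$. A *target* is a feasible set of gap at most $\varepsilon$. An algorithm that holds a target can stop.

### 2.1 Regular Sequences

For a sequence $x_1,x_2,\dots$, let $A_t$ be the set of the first $t$ items, let $V_t$ be its optimal value, and let $g_t=1-V_t$. Round $t$ is *easy* if $x_t\le g_{t-1}$, in which case $V_t=V_{t-1}+x_t$. Otherwise it is *hard*. The sequence is *regular* if

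- every item exceeds $\varepsilon$,
- every easy round $t$ is followed by a round with $x_{t+1}\le x_t$, and
- the item of the first hard round is at most $u$.

**Lemma 1.** *It suffices to obtain the CR $1-\frac1{N-1}$ on regular sequences.*

*Proof.* We simulate an algorithm for regular sequences. Items of size at most $\varepsilon$ are packed and withheld from it. If they ever cause an overflow, we remove them one by one until the solution is feasible. This yields a target, and we stop.

Every other item joins a waiting set $L$, which is also kept in the knapsack. Let $g$ be the optimal gap of the items passed to the simulation so far. While $v(L)>g$, we pass on the largest item of $L$. An easy round lowers $v(L)$ and $g$ by the same amount, so each such batch ends with a hard round. Nothing is passed before the first overflow, and at the first overflow we either stop or pass a batch. Hence the simulated sequence is regular.

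After a batch, $L$ fits beside the simulated solution. The withheld items add their full size to our value and at most that much to the optimum, so the ratio is preserved. Every actual reinsertion is also a simulated one. ∎

From now on the sequence is regular.

**Observation 1.** *If round $t$ is hard, every item of $A_t$ is at least as large as the item of some hard round $s\le t$. Consequently all items of $A_t$ exceed $g_{t-1}$, and $g_{t-1}<\min\{u,1/2\}$.*

The bound $1/2$ holds because round $1$ is easy and $g_{t-1}<x_1\le1-g_{t-1}$.

### 2.2 Two Lemmas on Subset Sums

For a set $B$ of items, let $\Sigma(B)$ be its set of subset sums, including $0$. Define
$$\mu(B)=2\max\Bigl\{\sum_{x\in B}\lambda_x\ :\ 0\le\lambda_x\le1,\ \sum_{x\in B}\lambda_xx\le\tfrac12\Bigr\}.$$
We often use two immediate facts. If $T\subseteq B$, $v(T)\le V$ and $V\ge1/2$, then $|T|\le V\mu(B)$. If all but $j$ items of $B$ are at least $y$, then $\mu(B)\le1/y+2j$.

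The next two lemmas are proved in the appendix.

**Lemma 2 (density).** *Let $B_1\subseteq\dots\subseteq B_n$ be sets of items, and let $I_j=(a_j,b_j]$ with $\frac12\ge b_1\ge a_1\ge b_2\ge\dots\ge a_n\ge0$. Suppose that every item of $B_j$ is at least $b_j$, and that $I_i$ is disjoint from $(0,b_j]+\Sigma(B_j)$ whenever $i<j$. Then $\sum_j(b_j-a_j)\,\mu(B_j)\le1$.*

**Lemma 3 (exchange).** *Let $t$ be a hard round with $V_t>V_{t-1}$. Let $O$ be optimal for $A_t$, and let $S\subseteq A_{t-1}$ be feasible with $v(S)+x_t>1$. Then there is a feasible set $S'\ni x_t$ with $S\cap O\subseteq S'\subseteq S\cup O$ such that*
$$V_t-v(S')\le V_{t-1}-v(S)\qquad\text{and}\qquad|S'\setminus S|\cdot|S\setminus S'|\cdot g_t\le V_t.$$

### 2.3 The Algorithm

The *main phase* consists of the rounds with $g_{t-1}>2\varepsilon$ and $g_t>\varepsilon$. Let $t_0$ be its last round, or $0$ if it is empty. The later rounds form the *final phase*. Let $t_1$ be the first round with $g_t\le\varepsilon$. We may assume that it exists, by appending an item of size $1$. Write $\bar t$ for the last hard round up to $t$, or $0$ if there is none.

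A hard round of the main phase is a *jump* if $V_t-V_{t-1}\ge\varepsilon V_t/2$, and it is *slow* otherwise. In this phase the algorithm maintains its solution $S$ and a reference set $O$, both initially empty. To *reset* $O$ is to replace it by an optimum of $A_t$.

**Algorithm 1, round $t$ of the main phase.** Only the net change of $S$ is carried out.

1. If the round is easy, add $x_t$ to $S$ and to $O$.
2. If it is a jump, reset $O$ and replace $S$ by the set $S'$ of Lemma 3.
3. If it is slow, $g_t>2\varepsilon$ and $V_t-v(S)>\varepsilon V_t$, then *rebuild*: reset $O$ if $V_t-v(O)\ge\varepsilon V_t/2$, and in either case set $S\gets O$.
4. If now $g_t\le2\varepsilon<1-v(S)$, replace $S$ by an optimum of $A_t$. This is the *closing move*, and it can only occur in round $t_0$.

In this phase $v(S)$ never decreases, and after every round the *lag* $V_t-v(S)$ is at most $\varepsilon V_t$. In a hard round $x_t$ does not fit into $S$, since $S\cup\{x_t\}$ would otherwise be a target. So Lemma 3 applies in rule 2. By Observation 1 we also get:
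$$\text{in a hard round }t\le t_0,\text{ all items of }A_t\text{ exceed the gap of }S\text{ before that round.}\tag{3}$$

At the end of the main phase let $m=|S\cap A_{\bar t_0}|$. These $m$ items exceed $2\varepsilon$. Among the $\lfloor m/2\rfloor$ smallest of them, those of size at most $\sqrt\varepsilon$ are called *spare*. There are $m_0=m/2-O(\sqrt N)$ spare items, of total size at most $1/2$. An item released after round $t_0$ is *light* if it is at most $2\varepsilon$, and *tiny* if it is at most $3\varepsilon/2$.

**Algorithm 1, round $t$ of the final phase.** Use the first rule that applies.

5. If a target can be reached with the remaining budget, move to it and stop.
6. If $x_t$ is not tiny, reject it.
7. If $t<t_1$ and $S$ contains a spare item, form $S^*$ from $S$ by removing the smallest spare item and adding all tiny items. If $v(S^*)\ge1-3\varepsilon/2$, set $S\gets S^*$ (a *conversion*). Otherwise reject $x_t$.
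8. Add $x_t$ to $S$, then remove the largest tiny item of $S$.

A conversion is feasible because $v(S^*\setminus\{x_t\})<1-3\varepsilon/2$. Indeed, that set either failed the previous test or is just $S$ without a spare item.

If $t_1>t_0+1$, the final phase starts with a gap of at most $2\varepsilon$. With such a gap, $x_t$ cannot fit in rule 8, since rule 5 would have applied. Hence every conversion and every use of rule 8 leaves a gap of at most $3\varepsilon/2$.

We analyze the rounds before $t_1$ as if the budget were unlimited. Section 2.5 shows that it is not exceeded.

### 2.4 Analysis of the Main Phase

Define
$$B'=A_{\bar t_0}\setminus\{x_{t_0}\},\qquad B=A_{\overline{t_1-1}},\qquad M'=\mu(B'),\qquad M=\mu(B).$$
Then $M'\le N/2$ and $M'\le M\le N$. All rounds strictly between $t_0$ and $t_1$ are hard, because the items exceed $\varepsilon$. Also, every optimum of $A_t$ contains all of $A_t\setminus A_{\bar t}$. It follows that the buffer is contained in $B'$ before round $t_0$, in $A_{\bar t_0}$ after round $t_0$, and in $B$ before round $t_1$.

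Give each hard round $t\le t_0$ the *credit*
$$p_t=N\,\ell_t\,\mu(A_{t-1}),\qquad\text{where }\ell_t=\min\{\varepsilon/2,\ V_t-V_{t-1}\}.$$
Let $P$ be the total credit, and let $P'$ be the credit of the rounds before $t_0$.

**Lemma 4.** *We have $P+M/2\le N$ and $P+M'\le N$. If there is a closing move, then all items of $B$ exceed $2\varepsilon$, and $P'+M'+M/2\le N$.*

*Proof.* We apply Lemma 2. A hard round $t\le t_0$ contributes the interval
$$I_t=(g_t-\varepsilon/2,\ g_t-\varepsilon/2+\ell_t]$$
and the set $A_{t-1}$.

To check disjointness, consider a hard round $s$ and a later pair $((a,b],X)$ such that every feasible subset of $A_s\cup X$ has gap at least $b+\varepsilon/2$. Suppose that $y\in I_s$, $Z\subseteq X$ and $y-v(Z)\in(0,b]$. Then $v(Z)<g_s$, so $Z$ is disjoint from $A_s$ by Observation 1. Adding $Z$ to an optimum of $A_s$ gives the gap $g_s-v(Z)\in(0,b+\varepsilon/2)$, a contradiction.

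This argument covers the pair of any later hard round. It also covers an additional last pair $((0,\varepsilon/2],B)$, which gives $P+M/2\le N$.

If we use only the rounds before $t_0$, it covers the last pair $((0,3\varepsilon/2],B')$. Thus $P'+\frac32M'\le N$. Since $P\le P'+M'/2$, the second inequality follows.

Suppose there is a closing move. Then $A_{t_0}$ has feasible sets with gaps $g=g_{t_0}\le2\varepsilon$ and $g'\in(2\varepsilon,g+\varepsilon]$. For the latter, take the previous optimum if round $t_0$ is slow, and otherwise take $S$ just before rule 4. A light item would complete one of these two sets to a target. So all items of $B$ exceed $2\varepsilon$. We may therefore follow the rounds before $t_0$ by both $((\varepsilon/2,3\varepsilon/2],B')$ and $((0,\varepsilon/2],B)$, which gives the third inequality. ∎

Let $\gamma$ be the gap of $S$ just before the last rebuild, and put $Q=1/\gamma$. If there is no rebuild, put $Q=0$.

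**Lemma 5.** *Up to an additional $\xi(u)N+O(\sqrt N)$, the number of recourse operations in the main phase is at most*

- *$P+(Q+m)/2$ if there is no closing move, and*
- *$P'+(Q+M')/2+M'$ if there is one.*

*Proof.* If there is a closing move, round $t_0$ costs at most $M'$, and we consider only the earlier rounds. Otherwise we consider the whole phase.

Suppose a rebuild in round $t$ does not reset $O$. Then $O$ was last reset in a jump $s<t$, and no rebuild occurred in between. Otherwise we would have $S=O$, and the lag would be too small for a rebuild. We pretend that the algorithm moved to $O$ already in round $s$. Since $S\cap O\subseteq S'\subseteq S\cup O$ in Lemma 3, this does not change the number of reinsertions.

Call these pretended moves, together with the rebuilds that reset $O$, *full moves*. Call the other jumps *short moves*. Every move packs the new item of its round.

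For a move, let $a$ be the number of entering items. Let $b$ be the number of leaving items that had entered in a move. Then $\sum a-\sum b$ is at most $m$ in the first case of the lemma, and at most $M'$ in the second. The number of reinsertions is
$$\sum(a-1)=\sum\frac{a+b-2}2+\frac{\sum a-\sum b}2.$$
It remains to pay $(a+b-2)/2$ for each move.

*Short moves.* For a short move in round $t$, let $e=\min\{a,b\}$. We have
$$a+b-2\le V_t\,\mu(A_t)+e-2\qquad\text{and}\qquad p_t\ge V_t\,\mu(A_{t-1})/2.$$
The differences $\mu(A_t)-\mu(A_{t-1})$ sum to $O(\sqrt N)$ over all jumps. Indeed, $\mu(A_t)\le\sqrt N$ for the jumps with $g_{t-1}\ge\sqrt\varepsilon$, and each of the $O(\sqrt N)$ other jumps contributes at most $2$.

By Lemma 3, $e\le\sqrt N$, and $e\ge j$ implies $1/V_t\le1+j^{-2}$. Also $V_t>1-u$. Each jump increases $\ln V_t$ by at least $\varepsilon/2$. So at most $1+2N\min\{j^{-2},2u\}$ short moves have $e\ge j$. The terms $(e-2)/2$ therefore sum to at most
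$$\sqrt N+N\sum_{j\ge3}\min\{j^{-2},2u\}\le\sqrt N+\xi(u)N.$$
Here we used $\sum_{j\ge3}j^{-2}<0.4$ and $\int_0^\infty\min\{y^{-2},2u\}\,dy=2\sqrt{2u}$.

*Full moves.* The increase of $V_t$ in slow rounds is called *slow progress*. It earns credit at the rate $N\mu(A_{t-1})$.

Consider a full move in round $s$, caused by a rebuild in round $t\ge s$. Let $s'$ be the round of the previous full move, or $0$. Only slow progress increases the lag, so the slow progress in the rounds $(s',t]$ exceeds $\varepsilon V_t$. Note also that the quantity $V_t-v(O)$ tested in rule 3 is the slow progress since the last reset.

- If $s<t$, then $s$ is a jump and $p_s\ge b/2$. Less than $\varepsilon V_t/2$ of the slow progress occurs after round $s$.
- If $s=t$, at least $\varepsilon V_t/2$ of slow progress has occurred since the previous move, and the $b$ items were all present at that move. The credit of the last $\varepsilon V_t/2$ of this progress pays $b/2$.

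In both cases, at least $\varepsilon V_t/2$ of slow progress in $(s',s]$ remains unused. Its credit pays the term $(a-1)/2$ of the full move in round $s'$. Only this term of the last full move is left unpaid, and it is at most $Q/2$ by (3). ∎

A rebuild at a small gap strongly restricts the items that can follow it.

**Lemma 6.** *If $Q>\sqrt N$, then $Q+M'+M\le N+O(\sqrt N)$, and $B$ contains at most $\sqrt N$ tiny items.*

*Proof.* Let $t$ be the round of the last rebuild. Since $\gamma<\sqrt\varepsilon$, rule 3 gives
$$2\varepsilon<g_t<\gamma-\varepsilon+\varepsilon^{3/2}.$$
The set $A_t$ has feasible subsets with gaps $\gamma\ge g_{t-1}\ge g_t$, and consecutive ones differ by at most $\varepsilon$. Put $\lambda_j=(j+1)\varepsilon-\varepsilon^{3/2}$, so that $\gamma>\lambda_2$.

Let $(X,j)$ be $(B,1)$ or $(B',2)$. Every feasible subset of $A_t\cup X$ has gap above $j\varepsilon$. Hence no subset of $X$ has its total size in $[\gamma-\lambda_j,\gamma]$. Such a subset would be disjoint from $A_t$ by (3), and adding it to one of the three sets above would give a gap in $[0,j\varepsilon]$.

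It follows that the items of $X$ of size at most $\lambda_j$ have total size below $\gamma$, so there are at most $\sqrt N$ of them. This proves the claim on tiny items. If $\gamma\le2\lambda_j$, it also follows that all other items of $X$ exceed $\gamma$.

Up to $O(\sqrt N)$, we thus have $M\le N/2$, $M'\le N/3$, and one of the following:

- $\gamma\le2\lambda_1$, and $M'\le M\le Q\le N/3$;
- $2\lambda_1<\gamma\le2\lambda_2$, and $M'\le Q\le N/4$;
- $\gamma>2\lambda_2$, and $Q\le N/6$.

Each case gives $Q+M'+M\le N+O(\sqrt N)$. ∎

### 2.5 Analysis of the Final Phase

Let $\beta$ be the budget left at the beginning of round $t_1$. We write $\beta\succ Y$ for $\beta\ge Y+C\sqrt N-O(\sqrt N)$. By the choice of $C$, this means that $Y+O(\sqrt N)$ operations are affordable.

**Lemma 7.** *We have $\beta\ge0$. If the algorithm has not stopped by the end of a round $t\ge t_1$, then $g_t>\varepsilon/2$ and $S$ has gap at most $3\varepsilon/2$.*

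*Proof.* First suppose that there is a closing move or that $Q>\sqrt N$. By Lemmas 4 and 6, the conversions cost at most $\sqrt N$, and $Q+M'+M\le N+O(\sqrt N)$. (For a closing move with $Q\le\sqrt N$, use $M'\le M\le N/2$.) Since $m\le M'+1$, Lemmas 4 and 5 give
$$\beta\succ\frac{N+M-Q-M'}2,\qquad\text{hence}\qquad\beta\succ M.$$
So the algorithm stops in round $t_1$.

Now suppose that there is no closing move and that $Q\le\sqrt N$. Let $c$ be the cost of all conversions. Lemma 5 gives $\beta\succ\frac32N-P-m_0-c$. Using the first inequality of Lemma 4, and then the average of its first two, we obtain
$$\beta\succ N/2+M/2-m_0-c,\tag{4}$$
$$\beta\succ N/2+M/4-c.\tag{5}$$

Let $H$ denote the current set of tiny items in $S$. At the beginning of round $t_1$, let $h=|H|$, and let $Z\subseteq B$ consist of $H$ and the spare items still in $S$. A conversion increases the number of these items by exactly its cost, so $|Z|=m_0+c$. The rest of $S$ has not changed since round $t_0$, so $v(Z)\le1/2+2\varepsilon$. Therefore $M/2\ge m_0+c-2$, and (4) gives
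$$\beta\succ N/2.\tag{6}$$

Assume that the algorithm does not stop in round $t_1$. Until it stops, $\beta$ and $|H|$ no longer change. Every buffered item that is not light exceeds $2\varepsilon$.

*Step 1: the light items of $B$ have total size above $1/2$.* Suppose not. Let $L$ be the set of light items in the buffer before round $t_1$, and put $\psi=|L|-v(L)/(2\varepsilon)$. Any feasible set contains at most $N/2+\psi$ buffered items.

The set $Z\cup L$ can be reduced to total size at most $1/2$ by deleting spare items, fractionally, of total size at most $v(L)+2\varepsilon$. Hence $M/2\ge m_0+c+\psi-1$. By (4), $\beta\succ N/2+\psi$, so the algorithm would have stopped.

In particular $t_1>t_0+1$, and the gap of $S$ stays at most $2\varepsilon$.

*Step 2: buffered and packed light items are close in size.* Call the run *unfinished* if $S$ still contains a spare item in round $t_1$. In that case, call the tiny items in the buffer before round $t_1$ *exceptional*. They did not suffice for a conversion, so there are $O(\sqrt N)$ of them.

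Fix a round $t\ge t_1$ by the end of which the algorithm has not stopped, and consider the state at its beginning. Let $\Lambda$ be the set of non-exceptional light items in the buffer. By rule 8, each of them is at least as large as every item of $H$. Put $k=\lceil\sqrt N\rceil$. Then $|\Lambda|\ge k$, since otherwise every target would be affordable by (6).

For $X\subseteq\Lambda$ and $Y\subseteq H$ with $|X|=|Y|\le N/2$, we have
$$0\le v(X)-v(Y)<1-v(S)-\varepsilon.\tag{7}$$
Otherwise, replace the items of $Y$ by those of $X$ one at a time. Each replacement adds less than $\varepsilon$, so one of the resulting sets is a target. It is affordable by (6), a contradiction.

*Step 3: counting the items of a solution.* Let $K=\min\{M,2N/3\}$ if the run is unfinished, and $K=M$ otherwise. Then
$$\beta\succ K-h.\tag{8}$$
For an unfinished run this follows from (5) and $c\le h$. Otherwise it follows from (4) and $m_0+c=h$.

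In round $t_1$, a feasible set contains at most $K+O(\sqrt N)$ buffered items. So (8) forces $h\ge k$. Thus a conversion has taken place, and the gap of $S$ is at most $3\varepsilon/2$ from then on.

We claim that in round $t$ a feasible set contains at most $K+O(\sqrt N)$ items from the buffer and $H$ together. Let $y$ be the $k$-th smallest item of $H$, and let $y'$ be the $k$-th largest item of $\Lambda$. By (7), $y\le y'<y+\varepsilon/k$. All but $O(\sqrt N)$ of the items in question are at least $y$. So a feasible set contains at most $1/y+O(\sqrt N)=1/y'+O(\sqrt N)$ of them.

All but $O(\sqrt N)$ light items of $B$ are at most $y'$, so Step 1 gives $1/y'\le M+O(\sqrt N)$. In an unfinished run, $\Lambda$ contained at least $k$ non-tiny items in round $t_1$. They are still in the buffer, so $1/y'\le2N/3$. The claim follows.

*Step 4: $g_t>\varepsilon/2$.* Suppose that $T\subseteq A_t$ is feasible with gap at most $\varepsilon/2$. Let
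$$j=\min\{|T\cap\Lambda|,\ |H\setminus T|,\ \lfloor N/2\rfloor\}.$$
Replace $j$ items of $T\cap\Lambda$ by $j$ items of $H\setminus T$. By (7), this lowers the value by an amount in $[0,\varepsilon/2)$, so the result is a target.

If $j=|H\setminus T|$, this target contains $H$ and costs at most $K-h+O(\sqrt N)$ operations by Step 3. In the other two cases it costs at most $N/2+O(\sqrt N)$. By (8) and (6) the algorithm stops in round $t$, a contradiction. ∎

### 2.6 Proof of Theorem 1

By Lemma 7 the budget is respected. The ratio is at least $1-\varepsilon$ in the main phase and after the algorithm stops. In all other rounds, $v(S)\ge1-2\varepsilon$ and the lag is at most $\varepsilon$. So the CR is at least $1-\frac1{N-1}$.

The procedure of Lemma 1 packs every item until the first overflow, whatever $u$ and $N$ are. We may therefore wait until that round. We then take $u$ to be the largest size seen so far, and $N$ to be the largest integer satisfying (2). This gives $N=r/(3/2+\xi(u))-O(\sqrt r)$. Since $\xi$ is non-decreasing, the theorem follows, with small values of $r$ absorbed by the error term. ∎

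## 3 Upper Bounds on the Best Competitive Ratio

Fix an integer $W\ge3$ and an algorithm with CR above $1-1/W$. Every item below has size $(w+\pi)/W$. Here $w$ is a positive integer, the *weight*, and $\pi\in[-\eta,\eta]$ is the *perturbation*.

For sufficiently small $\eta>0$, a set is feasible exactly when its weight is below $W$, or its weight is $W$ and its total perturbation is at most $0$. Moreover, after every round the algorithm must hold a feasible set of maximum weight, since the input may stop there.

The next lemma recovers the bound of [2] in a stronger form: nothing that is already in the buffer reduces the cost.

**Lemma 8.** *Suppose that all items so far have perturbation $\eta$, and that the algorithm holds a single item, of weight $W-1$. Then the adversary can force $W-1$ further recourse operations.*

*Proof.* In any round, $|S|$ grows by at most the number of recourse operations plus one. The extra one is possible only if the new item is packed and nothing is removed. This cannot happen while the maximum feasible weight stays $W-1$.

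Let $\eta'=\eta/W$. Release $W-1$ items of weight $1$ and perturbation $\eta'$.

Suppose that the algorithm now does not hold all of them, so that it holds an older item. Release an item of weight $1$ and perturbation $-(W-1)\eta'$. The $W$ new items form the only feasible set of weight $W$, and moving to it involves a removal. The growth of $|S|$ from $1$ to $W$ has therefore cost at least $W-1$ operations.

Otherwise the algorithm has already used at least $W-2$ operations. Release an item $z$ of weight $W-1$ and perturbation $\eta'/2$.

- If $z$ is rejected, release an item of weight $1$ and perturbation $-\eta'/2$. The only feasible set of weight $W$ contains $z$, which costs one more operation.
- If $z$ is packed, it is the only item held. Release $W$ items of weight $1$ and perturbation $0$. They form the only feasible set of weight $W$, which costs at least $W-2\ge1$ more operations. ∎

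**Theorem 2.** *Let $J\ge1$ be an integer with $(J+1)u>1$. If $r\le3J(J+1)$, then $\rho_r(u)\le1-\frac1{2(J+1)^2}$.*

*Proof.* Let $s=2J+2$ and $W=(J+1)s=2(J+1)^2$. The following items all have perturbation $\eta$.

First release $J+1$ items of weight $s$. The last of them causes the first overflow, so the instance is initially $u$-bounded for small $\eta$. Then release
$$z_1,\ y_1,\ z_2,\ y_2,\ \dots,\ z_J,\ y_J,\ z_{J+1},$$
where $z_i$ has weight $Js+2i-1$ and $y_i$ has weight $s+2$.

No $z_i$ fits together with another item, and no $J+1$ items fit together. When $z_i$ arrives, the feasible sets without it have weight at most $Js+2i-2$. So the algorithm must hold $z_i$ alone.

When $y_i$ arrives, the maximum weight becomes $Js+2i$. Reaching it takes $J$ items, because $(J-1)(s+2)<Js$. Of these, $J-1$ come from the buffer.

Finally, $z_{J+1}$ has weight $W-1$, so Lemma 8 applies. An algorithm with CR above $1-1/W$ thus uses at least
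$$J(J-1)+W-1=3J(J+1)+1$$
operations. ∎

**Theorem 3.** *For every $r\ge7$, we have $\rho_r(1)\le\frac r{r+1}$.*

*Proof.* Let $W=r+1\ge8$. Release items of weights $3$, $W-3$, $W-5$ and $W-1$, all with perturbation $\eta$. The second item must be held alone. It does not fit with the third, since $2W-8\ge W$. So after the third round the maximum weight is $W-2$, and the first item must be reinserted. The fourth item must be held alone. By Lemma 8, the total is at least $1+(W-1)=r+1$ operations. ∎

To obtain the left side of (1), take the least $J$ with $3J(J+1)\ge r$. Then $J+1>\sqrt{r/3}$ and $2(J+1)^2=\frac23r+O(\sqrt r)$. The right side is Theorem 1.

The term $\xi(u)$ comes only from short moves in which at least three items enter and at least three leave. We conjecture that it can be removed, so that $3/2$ is also the constant for arbitrary instances. We also leave open whether $\frac{r+1}{r+2}$ is attainable for $r\in\{4,5,6\}$.

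## Appendix

### A.1 Proof of Lemma 2

For a set $X$ of items and $y>0$, let $\nu(X,y)$ be the largest fractional number of items that fit into capacity $y$, when a dummy item of size $y$ is available besides $X$. Thus $\nu(\emptyset,y)=1$ and $\nu(X,\frac12)\ge\mu(X)/2$. We need three properties, where $z$ is an item outside $X$.

- **(a)** $\nu(X,y)/y$ is non-increasing in $y$. To see this, scale down the fractions of the real items and keep the fraction of the dummy.
- **(b)** If $y\le z$, then $\nu(X\cup\{z\},y)=\nu(X,y)$, because the dummy can replace $z$.
- **(c)** If $y>z$, then $\nu(X\cup\{z\},y)\le\nu(X,z)+\nu(X,y-z)$. Lay an optimal fractional packing along $[0,y]$, beginning with the piece of $z$, and cut at the point $z$. In each part, replace the pieces of $z$ and of the dummy by equally long pieces of that part's dummy. This does not lower the count.

We process $j=n,n-1,\dots,1$. We maintain a set $U$ of positive reals, a number $b$, and a set $X_i\subseteq B_i$ for each index $i$ reached so far. Initially $U=\emptyset$ and $b=0$. Let $w(y)$ be the measure of $U\cap(0,y]$, and put
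$$F(y)=\sum_i(b_i-a_i)\,\nu(X_i,y).$$
The invariant is
$$(0,b]\subseteq U\subseteq\bigcup_i\bigl((0,b_i]+\Sigma(X_i)\bigr),\qquad w(y)\ge F(y)\ \text{ for all positive }y\ge b.$$

At index $j$, first set $b=b_j$ and $X_j=\emptyset$, and add $(0,b_j]$ to $U$. By hypothesis, $I_j$ was disjoint from $U$. So for $y\ge b_j$, the value $w(y)$ grows by at least $b_j-a_j$, which is the growth of $F(y)$.

Next take the items $z\in B_j\setminus B_{j-1}$ one at a time, where $B_0=\emptyset$. Each satisfies $z\ge b$. Replace $U$ by $U\cup(U+z)$, and add $z$ to every $X_i$ with $i\ge j$. The inclusions are preserved. Let $w'$ and $F'$ be the new functions.

For $y\le z$, property (b) gives $F'(y)=F(y)$, so the inequality is preserved. For $y>z$, we have $w'(y)\ge w(z)+w(y-z)$. If $y-z\ge b$, this is at least $F'(y)$ by (c). Otherwise $w(y-z)=y-z$. Since $F'(z)=F(z)\le w(z)\le z$, property (a) then gives
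$$w'(y)\ge F'(z)+y-z\ge\frac yz\,F'(z)\ge F'(y).$$

At the end $X_i=B_i$ for all $i$, and the invariant at $y=\frac12$ proves the lemma. ∎

### A.2 Proof of Lemma 3

Since $V_t>V_{t-1}$, we have $x_t\in O$. Let $d=V_{t-1}-v(S)$. A *pair* $(X,Y)$ consists of $X\subseteq O\setminus(S\cup\{x_t\})$ and $Y\subseteq S\setminus O$. Its *balance* is $v(X)-v(Y)$.

No balance lies in $[-g_t,0)$, since $(O\setminus X)\cup Y$ would be feasible and better than $O$. No balance lies in $(d,d+g_{t-1}]$, since $(S\setminus Y)\cup X\subseteq A_{t-1}$ would be feasible with value above $V_{t-1}$.

Choose an inclusion-maximal pair $(X_0,Y_0)$ with balance in $[0,d]$, and let $S'=(O\setminus X_0)\cup Y_0$. Only the product inequality remains to be checked.

Put $R=S'\setminus(S\cup\{x_t\})$ and $D=S\setminus S'$. The set $D$ is non-empty because $x_t$ does not fit into $S$. Let $X\subseteq R$ and $Y\subseteq D$ not both be empty. By maximality, the balance of $(X_0\cup X,Y_0\cup Y)$ lies outside $[-g_t,d+g_{t-1}]$. Hence
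$$|v(X)-v(Y)|>g_t.\tag{9}$$
The balance of $(X_0\cup R,Y_0\cup D)$ is $V_t-x_t-v(S)<d+g_{t-1}$, so it is below $-g_t$. Therefore
$$v(R)<v(D)-g_t.\tag{10}$$

Order $R$ and $D$ arbitrarily, and let $\alpha_i$ and $\delta_j$ be their prefix sums. On a circle of length $v(D)$, consider the points $\alpha_i-\delta_j$ for $0\le i\le|R|$ and $0\le j<|D|$.

Modulo $v(D)$, two points with different index pairs differ by $\pm(v(X)-v(Y))$. Here $X$ is a segment of $R$, the set $Y\ne D$ is a cyclic segment of $D$, and they are not both empty. We have $v(X)<v(D)-g_t$ by (10), and $v(Y)<v(D)-g_t$ by Observation 1. Together with (9), this shows that any two of the points are more than $g_t$ apart on the circle. Since also $v(D)>g_t$, we conclude that
$$(|R|+1)\,|D|\,g_t\le v(D)\le V_t.\qquad∎$$
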